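\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\E}{\ensuremath{\mathtt{E}}-}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremk}{Theorem 1 ($k$ streams)}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf A Tangent-Line Proof of Safety and Growth Optimality\\ for the Generic $k$-Sample E-Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
We give a short proof of the theorem of Turner, Ly and Gr\"unwald that their generic $k$-sample statistic is an \E variable, and is growth-rate optimal when the model for one outcome is convex. Each claim takes a single application of $\log x\le x-1$. The proof covers all numbers of streams, block sizes and outcome spaces, and lets densities vanish. It does not invoke information projections, the inequalities of Young or Jensen, or an estimate on the lower tail of the log-likelihood ratio. The tangent-line device is classical, and the saving over the shortest argument available in the literature is modest; we say exactly what it consists of.

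\section{Introduction}
We revisit the main theorem of \citet{TLG}, which underlies their sequential tests of whether several data streams share one distribution. Our aim is to prove it from first principles with as little as possible. The main text displays the case of two streams; the proof is written for any number $k$.

Let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on a measurable space $\cY$, with finite densities $p_\theta$ relative to a common $\sigma$-finite measure. A \emph{block} contains $n=n_a+n_b$ independent outcomes, $n_a\ge1$ of them from group $a$ and $n_b\ge1$ from group $b$. Writing $P^n$ for the $n$-fold product of $P$, the null hypothesis is $\cH_0=\{P_\theta^n:\theta\in\Theta\}$. The alternative is the distribution $Q$ under which the outcomes of group $g\in\{a,b\}$ follow $P_{\theta^*_g}$, for fixed $\theta_a^*,\theta_b^*\in\Theta$.

\paragraph{Tangent-Line Approach}
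The generic statistic is a product of $n$ density ratios. We use two of its features: the ratios, as functions on $\cY$, add up to $n$; and their product is the likelihood ratio of $Q$ against an i.i.d.\ distribution. Both are statements about linear quantities. Bounding the logarithm by its tangent at $1$ turns the first into validity and the second into optimality.

\paragraph{Related Work}
\citet{TLG} prove validity by factorizing the null expectation and applying Young's inequality, that is, the weighted arithmetic--geometric mean (AM--GM) inequality. They deduce optimality from the theorem of \citet{GHK} on reverse information projections (RIPr). \citet{TG} and \citet{Hao} extend this approach to other null hypotheses.

It is known that the RIPr can be avoided once a candidate is in hand. \citet{GHK} verify optimality of a likelihood ratio by the information inequality, and \citet[Section~2]{LRR} do so by a change of measure and Jensen's inequality. Closest to this note is \citet[Lemma~2.2 and Theorem~2.3]{Ramdas}, who gives a direct treatment of balanced pairs, $n_a=n_b=1$, on a general space. (His paper later turns to unequal sample sizes; our comparison is with its Section~2.)

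We take the factorization and the sum identity from \citet{TLG}, and the change of measure from the works just cited. Multiplying the bounds $x\le e^{x-1}$ is P\'olya's way of proving AM--GM \citep[Chapter~2]{Steele}, and integrating $\log x\le x-1$ is a textbook route to the information inequality \citep[Chapter~2]{Gallager}. What we add is to apply this bound directly to the $k$-sample statistic, so that no intermediate result is needed.

\paragraph{Contents}
Section~\ref{sec:basics} recalls the definitions. Section~\ref{sec:two} states the theorem, and Section~\ref{sec:examples} works out some special cases. Section~\ref{sec:other} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

\subsection{\E Variables, Safety and Optimality}\label{sec:basics}
An \emph{\E variable} is a nonnegative measurable function $S$ of the block with $\Ex_{P_\theta^n}[S]\le1$ for all $\theta\in\Theta$. Under the null, the running product of such variables over independent blocks is a nonnegative supermartingale. By Ville's inequality it ever reaches $1/\alpha$ with probability at most $\alpha$, which makes the resulting test \emph{safe} under optional stopping.

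An \E variable $S$ is \emph{growth-rate optimal} for $Q$, or $Q$-GRO, if $\Ex_Q[\log S']\le\Ex_Q[\log S]$ for every \E variable $S'$. Logarithms are natural and $\log0=-\infty$.

\section{The Generic \E Variable for Two Streams}\label{sec:two}
Let $P^\circ$ be the pooled distribution for one outcome, with density
\[
p^\circ:=\frac{n_a}{n}\,p_{\theta_a^*}+\frac{n_b}{n}\,p_{\theta_b^*}.
\]
With $Y_{i,g}$ the $i$-th outcome of group $g$, the statistic of \citet{TLG} is
\begin{equation}\label{eq:S}
S:=\prod_{i=1}^{n_a}\frac{p_{\theta_a^*}(Y_{i,a})}{p^\circ(Y_{i,a})}\cdot
\prod_{i=1}^{n_b}\frac{p_{\theta_b^*}(Y_{i,b})}{p^\circ(Y_{i,b})}.
\end{equation}
We read a factor $0/0$ as $1$. Reading it as $0$ would only lower $S$ on a $Q$-null set, so the theorem holds under that convention too.

\begin{theorem}[\citealp{TLG}]\label{thm:main}
The statistic $S$ is an \E variable. If $\{P_\theta:\theta\in\Theta\}$ is convex, then $S$ is $Q$-GRO.
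\end{theorem}

The proof does not need to know beforehand that $\Ex_Q[\log S]$ is finite. Finiteness is a by-product, as is uniqueness of the optimum.

\begin{proposition}\label{prop:unique}
We have $0\le\Ex_Q[\log S]\le n\log n$. If $\{P_\theta:\theta\in\Theta\}$ is convex, every $Q$-GRO \E variable equals $S$, $Q$-almost surely.
\end{proposition}

\paragraph{Extension to $k$ Streams and Several Blocks}
With $n_g$ outcomes in group $g=1,\dots,k$ and $n=\sum_gn_g$, put $p^\circ:=\sum_g(n_g/n)p_{\theta_g^*}$ and let \eqref{eq:S} run over all $k$ groups. Both results are proved in this form. Since $p^\circ$ depends on the group sizes only through their proportions, the product of $S$ over $m$ blocks is the same statistic for one block with sizes $mn_1,\dots,mn_k$. Its optimality is thus an instance of the theorem.

\section{Two Proportions and Other Special Cases}\label{sec:examples}
The first example shows the cancellation on which validity rests.

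\begin{example}[$2\times2$ tables]
Take the Bernoulli model, and suppose that $\theta^\circ:=(n_a\theta_a^*+n_b\theta_b^*)/n$ lies in $(0,1)$. Under $P_\theta$, each factor of \eqref{eq:S} from group $g$ has mean $1+t_g$, where
\[
t_g=\frac{(\theta-\theta^\circ)(\theta_g^*-\theta^\circ)}{\theta^\circ(1-\theta^\circ)}.
\]
One of these means may exceed $1$. But $n_at_a+n_bt_b=0$, and so
\[
\Ex_{P_\theta^n}[S]=(1+t_a)^{n_a}(1+t_b)^{n_b}\le e^{n_at_a+n_bt_b}=1.
\]
\end{example}

The next two examples show what any proof of the theorem has to establish.

\begin{example}[Validity contains AM--GM]\label{ex:amgm}
Let the model consist of all distributions on $\cY=\{1,\dots,k\}$, let every $n_g=1$, and let $P_{\theta_g^*}$ be the point mass at $g$. Then $S$ equals $k^k$ at $(1,\dots,k)$ and vanishes elsewhere. Given $x_1,\dots,x_k>0$ with average $\bar x$, let $P$ put mass $x_g/(k\bar x)$ on $g$. Then $\Ex_{P^k}[S]\le1$ reads $x_1\cdots x_k\le\bar x^{\,k}$.
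\end{example}

\begin{example}[Optimality contains the information inequality]\label{ex:gibbs}
Let the model consist of one distribution $P$ with density $p$. It is convex, $Q=P^n$ and $S=1$. Given a density $f$, let $S'$ be $f/p$ evaluated at the first outcome, and $0$ where $p$ vanishes. This is an \E variable, so optimality of $S$ gives $\Ex_P[\log(p/f)]\ge0$.
\end{example}

\section{Other Proofs}\label{sec:other}
Table~\ref{tab:proofs} lists what each argument uses besides independence and change of measure. Its third row is the shortest proof of the full theorem that we can assemble from the literature: validity as in \citet{TLG}, and optimality as in \citet{GHK} or \citet{LRR}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Argument & Blocks & Validity & Optimality\\ \hline
\citet{TLG} & general & weighted AM--GM & RIPr theorem\\
\citet[Section 2]{Ramdas} & pairs & $4u(1-u)\le1$ & Jensen, integrability of $\log S$\\
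Shortest combination & general & weighted AM--GM & Jensen or information inequality\\
This note & general & $\log x\le x-1$ & $\log x\le x-1$
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab:proofs}
\end{table}

Relative to the original, we remove the RIPr theorem and the proposition that adapts it. We thereby also remove the hypothesis, made in the version of that theorem quoted there, that $Q$ has an everywhere positive density. This hypothesis fails, for instance, for a Bernoulli alternative with $\theta_a^*=0$.

Relative to the direct arguments, there are two savings. First, one scalar bound replaces two auxiliary inequalities, and each half of the theorem is proved by the one-line computation that would otherwise go into proving its auxiliary inequality. Second, we compare $\log S'$ with $\log S$ pointwise and integrate afterwards. No expected logarithms are subtracted, so the lower tail of $\log S$ need not be examined.

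These are savings in steps and prerequisites, not a new mechanism. A reader who takes AM--GM and the information inequality for granted will find the third row about as short as ours. For balanced pairs, we do not improve on the validity bound $4u(1-u)\le1$.

\section{Conclusion}\label{sec:conclusion}
Safety and growth optimality of the generic $k$-sample \E variable each follow from one identity and one use of the tangent to the logarithm. By Examples~\ref{ex:amgm} and~\ref{ex:gibbs}, any proof of the theorem from first principles also proves AM--GM and the information inequality. The argument given here obtains the whole theorem with the same two estimates that the classical proofs spend on those special cases.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use a single fact from calculus.

\paragraph{Fact}
For $0\le x<\infty$ we have $\log x\le x-1$, equivalently $x\le e^{x-1}$, with equality only at $x=1$. Indeed, this is clear at $x=0$, and on $(0,\infty)$ the function $x-1-\log x$ has derivative $1-1/x$, hence a strict minimum $0$ at $x=1$.

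\subsection*{Proof of Theorem~\ref{thm:main}}
We restate the theorem for $k$ streams, in a slightly stronger form. List the outcomes of the block as $V_1,\dots,V_n$ and let $p_i$ be the density of $V_i$ under $Q$, so that $p_i=p_{\theta_g^*}$ when $V_i$ belongs to group $g$. Put
\[
p^\circ:=\frac1n\sum_{i=1}^np_i,\qquad r_i:=\frac{p_i}{p^\circ}\quad(0/0:=1),\qquad S:=\prod_{i=1}^nr_i(V_i),\qquad P_0:=(P^\circ)^n.
\]

\begin{theoremk}\leavevmode
\begin{enumerate}
\item $\Ex_{P^n}[S]\le1$ for every distribution $P$ on $\cY$.
\item $\Ex_Q[\log S']\le\Ex_Q[\log S]$ for every measurable $S'\ge0$ with $\Ex_{P_0}[S']\le1$. If $\{P_\theta:\theta\in\Theta\}$ is convex, this includes every \E variable $S'$.
\end{enumerate}
\end{theoremk}

\begin{proof}
By construction, $r_1+\dots+r_n=n$ on all of $\cY$, and $dQ=S\,dP_0$.

\emph{Part 1.} The numbers $u_i:=\Ex_P[r_i]\ge0$ add up to $n$. By independence and the Fact,
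\begin{equation}\label{eq:valid}
\Ex_{P^n}[S]=\prod_{i=1}^nu_i\le\prod_{i=1}^ne^{u_i-1}=1.
\end{equation}

\emph{Part 2.} From $dQ=S\,dP_0$ we get $Q(S>0)=1$ and $\Ex_Q[S'/S]=\Ex_{P_0}[S'\mathbf 1_{\{S>0\}}]\le1$. By the Fact, $Q$-almost surely,
\begin{equation}\label{eq:opt}
\log S'\le\log S+(S'/S-1).
\end{equation}
The term in parentheses is integrable with mean at most $0$, and $\log S\le n\log n$ since each $r_i\le n$. Both sides therefore have $Q$-expectations in $[-\infty,\infty)$, and integrating gives the claim. Finally, a convex model contains $P^\circ$, so that $P_0\in\cH_0$ and every \E variable satisfies $\Ex_{P_0}[S']\le1$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:unique}}
The upper bound was noted above, and Part~2 with $S'=1$ gives the lower bound. Now let the model be convex and let $S'$ be $Q$-GRO. Then $\log S'$ and $\log S$ have the same finite $Q$-expectation. The right side of \eqref{eq:opt} minus the left side is thus nonnegative with mean at most $0$, so it vanishes $Q$-almost surely. By the equality case of the Fact, $S'=S$, $Q$-almost surely. \qed

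\end{document}
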